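# Nonparametric regression after dimension reduction when the number of predictors is proportional to the sample size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regression on many predictors is often fitted in two steps with the same data: a linear reduction is estimated, and the response is then smoothed against it. For a fixed number $p$ of predictors, the first step has been found to be asymptotically harmless. When $p$ is proportional to the sample size $n$, the estimated reduction is inconsistent and the $n$ fitted indices depend on each other and on the responses. We determine their joint law in total variation, for Gaussian predictors and a direction estimated with a smooth convex loss. With probability tending to one, all the fitted indices are exact, explicit functions of $n$ independent observations and a fixed number of $\sqrt n$-consistent estimators. The proof rests on an exact finite-sample density. It follows that, after a one-parameter correction, every local nonparametric procedure has asymptotically the same law as on an independent validation sample of size $n$. This gives confidence intervals without sample splitting.

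**Keywords:** nonparametric regression, sufficient dimension reduction, proportional asymptotics, total variation

## 1 Introduction

To predict a response $Y$ from a long vector $\mathbf X\in\mathbb R^p$, one often replaces $\mathbf X$ by a few linear combinations and then smooths. Sufficient dimension reduction supports the first step by looking for a matrix $\boldsymbol\beta_0$ such that $Y$ depends on $\mathbf X$ only through $\mathbf W=\boldsymbol\beta_0\mathbf X$ [2, 3]. In applications the smoother is run on $(\widehat{\boldsymbol\beta}_n\mathbf X_i,Y_i)$, using the observations that produced the estimator $\widehat{\boldsymbol\beta}_n$. Kim et al. [4] studied the effect of this reuse on parametric inference. Forzani, Rodriguez and Sued [1] concluded that it leaves the limit law of the Nadaraya–Watson estimator unchanged. Their argument compares rates: with $p$ fixed, $\widehat{\boldsymbol\beta}_n$ converges faster than the smoother.

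That comparison fails when the predictors are truly numerous. If $p/n\to\gamma>0$, the estimated reduction is inconsistent and each response moves its own fitted index by an amount of order one. We study this regime for directions obtained by minimizing a convex loss $\ell$, the class of Li and Duan [5]. Such estimators have been analysed by leave-one-out arguments [6], approximate message passing [7, 8] and Gaussian comparison [9]. These methods describe empirical distributions or finitely many coordinates, or approximate a whole vector up to a Euclidean remainder [10].

The closest result is due to Bellec [11]. For each $i$ it gives

$$\widehat{\boldsymbol\beta}_n\mathbf X_i+\tau\,\ell'(\widehat{\boldsymbol\beta}_n\mathbf X_i,Y_i)\approx \mathbf a^T\mathbf W_i+\sigma Z_i,\tag{1}$$

with an error of order $n^{-1/2}$ and $Z_i$ standard normal. The joint law of $Z_1,\dots,Z_n$ is left unspecified, although the sampling distribution of a smoother depends on it. Sawaya, Uematsu and Imaizumi [12] build a link estimator on a representation of this type. Their consistency theorem assumes that the $Z_i$ are independent, an assumption that they examine numerically.

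The main goal of this work is to find the joint law. We prove that, with probability tending to one, (1) holds **with equality, for all $i$ at once, with independent $Z_i$**. Here $(\mathbf a,\sigma,\tau)$ is replaced by an asymptotically normal vector of fixed dimension, so the problem becomes one of the kind treated in [1]. We deduce that, for any local procedure, the left side of (1) can be used as if it came from a new sample. No smoothness or stability of the procedure is required. To our knowledge, neither statement was previously available.

The correction in (1) is the known approximate leave-one-out adjustment [6, 11, 13]. Our starting point is the Kac–Rice formula, which was applied to empirical risks on the exponential scale in [14, 15]. We evaluate it exactly, by a computation related to Taylor's Gaussian kinematic formula [16], and recognize in the result a point probability of a sum of Bernoulli and Poisson variables. The remaining fixed-dimensional estimator is handled by a change of measure in the spirit of Le Cam; see [17] for such arguments with discretized estimators.

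Section 2 defines the estimators and Section 3 states the asymptotic results. Section 4 gives the exact distribution, and Section 5 discusses examples. The proofs are in the Appendix.

## 2 Estimating the regression function after a high-dimensional reduction

Let $(\mathbf X_i,Y_i)$, $0\le i\le n$, be independent copies of $(\mathbf X,Y)\in\mathbb R^{p+1}$. The index $0$ is reserved for a new observation. A constant coordinate of $\mathbf X$ is allowed, to represent an intercept, and $\Sigma=\mathbb E(\mathbf X\mathbf X^T)$. Given a loss $\ell(u,y)$, convex in $u$, and $\lambda\ge0$, define

$$\widehat{\boldsymbol\beta}_n=\arg\min_{\boldsymbol\beta\in\mathbb R^{1\times p}}\ \sum_{i=1}^n\ell(\boldsymbol\beta\mathbf X_i,Y_i)+\frac{n\lambda}2\boldsymbol\beta\Sigma\boldsymbol\beta^T.\tag{2}$$

The loss need not correspond to the true model. If $\lambda=0$, then $\Sigma$ is arbitrary and unknown. The case $\lambda>0$ allows $p>n$ but requires $\Sigma$ to be known. Primes on $\ell$ denote derivatives in $u$.

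The best predictor based on the estimated reduction is $\xi_n(\widehat{\boldsymbol\beta}_n\mathbf X_0)$, where

$$\xi_n(w)=\mathbb E\big(Y_0\mid\widehat{\boldsymbol\beta}_n\mathbf X_0=w,\ (\mathbf X_i,Y_i)_{1\le i\le n}\big).$$

This function is our target. Since the reduction is inconsistent, $\xi_n(\widehat{\boldsymbol\beta}_n\mathbf x)$ generally differs from $\mathbb E(Y\mid\mathbf X=\mathbf x)$.

Put $\widehat U_i=\widehat{\boldsymbol\beta}_n\mathbf X_i$, $\widehat\psi_i=\ell'(\widehat U_i,Y_i)$ and $\widehat D_i=\ell''(\widehat U_i,Y_i)$. The corrected indices are

$$\widehat T_i=\widehat U_i+\widehat\tau\,\widehat\psi_i,\qquad\text{where }\widehat\tau>0\text{ solves}\quad\frac1n\sum_{i=1}^n\frac{\widehat\tau\widehat D_i}{1+\widehat\tau\widehat D_i}+\lambda\widehat\tau=\frac pn.\tag{3}$$

With weights $K_i=K\{(w-\widehat T_i)/h_n\}$, the estimator and its squared standard error are

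$$\widehat\xi(w)=\frac{\sum_iK_iY_i}{\sum_iK_i},\qquad \widehat{\rm se}^2(w)=\frac{\sum_iK_i^2\{Y_i-\widehat\xi(w)\}^2}{(\sum_iK_i)^2}.\tag{4}$$

## 3 Assumptions and main results

We begin with the conditions on the data and the loss.

**A.1** $p=\gamma n+o(\sqrt n)$ with $\gamma>0$. An invertible linear map sends $\mathbf X$ to $(\mathbf W,\mathbf V)$, where $\mathbf W\in\mathbb R^d$ and $\mathbf V\sim\mathcal N(0,I_{p-d})$ is independent of $(\mathbf W,Y)$. The law of $(\mathbf W,Y)$ does not depend on $n$, $\mathbb E(\mathbf W\mathbf W^T)=I_d$ and $\mathbb E\|\mathbf W\|^4<\infty$.

**A.2** $\ell$ is measurable, and convex and of class $C^3$ in $u$. Moreover, $|\ell'''|\le C(1+\ell'')$ and $\mathbb E\,\ell'(0,Y)^4<\infty$. If $\lambda=0$, then $\ell''>0$.

For $\tau>0$, let ${\rm prox}_\tau(t,y)$ be the solution $u$ of $u+\tau\ell'(u,y)=t$. Let $Z\sim\mathcal N(0,1)$ be independent of $(\mathbf W,Y)$, and write $\zeta=(\mathbf W,Y,Z)$. For $\theta=(\mathbf a,\sigma,\tau)\in\mathbb R^d\times(0,\infty)^2$, define the following functions of $\zeta$:

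$$T_\theta=\mathbf a^T\mathbf W+\sigma Z,\qquad U_\theta={\rm prox}_\tau(T_\theta,Y),\qquad\psi_\theta=\ell'(U_\theta,Y),$$

$$D_\theta=\ell''(U_\theta,Y),\qquad H_\theta=\frac{\tau D_\theta}{1+\tau D_\theta},\qquad\omega_\theta=\frac\tau\sigma\psi_\theta.$$

**A.3** There is a solution $\theta_0=(\mathbf a_0,\sigma_0,\tau_0)\in\mathbb R^d\times(0,\infty)^2$ of

$$\mathbb E(\mathbf W\psi_\theta)+\lambda\mathbf a=0,\qquad\mathbb E\,\omega_\theta^2=\gamma,\qquad\mathbb EH_\theta+\lambda\tau=\gamma.\tag{5}$$

This is the usual system of [6–9]; its solvability is discussed in Section 5. If $\lambda=0$, it forces $\gamma<1$. We write $T=T_{\theta_0}$ and $U=U_{\theta_0}$.

### 3.1 Joint law of the fitted indices

Under A.1 we can write $\widehat{\boldsymbol\beta}_n\mathbf X=\widehat{\mathbf a}^T\mathbf W+\widehat{\mathbf b}^T\mathbf V$. Put $\widehat\sigma=\|\widehat{\mathbf b}\|$ and

$$\Xi_\theta=\big(\mathbf W\psi_\theta+\lambda\mathbf a,\ (Z-\omega_\theta)\psi_\theta+\lambda\sigma,\ \omega_\theta^2-\gamma\big),\qquad J=\partial_\theta\mathbb E\,\Xi_\theta\big|_{\theta_0},$$

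$$\delta=Z\omega_{\theta_0}-H_{\theta_0},\qquad v=\mathbb E\{H_{\theta_0}(1-H_{\theta_0})\}+\lambda\tau_0>0.$$

Let $\mathbf e$ be the last coordinate vector of $\mathbb R^{d+2}$.

**Theorem 1.** *Assume A.1–A.3. On an enlarged probability space there are, for each $n$, a random variable $\widetilde\tau$ and independent standard normal variables $Z_0,Z_1,\dots,Z_n$, independent of $(\mathbf W_i,Y_i)_{1\le i\le n}$, with the following properties. With probability tending to one, $\widehat{\boldsymbol\beta}_n$ exists and*

$$\widehat{\boldsymbol\beta}_n\mathbf X_i+\widetilde\tau\,\ell'(\widehat{\boldsymbol\beta}_n\mathbf X_i,Y_i)=\widehat{\mathbf a}^T\mathbf W_i+\widehat\sigma Z_i\qquad\text{for all }i=1,\dots,n.\tag{6}$$

*Moreover, $J$ is invertible and, with $\zeta_i=(\mathbf W_i,Y_i,Z_i)$ and $\widehat\theta=(\widehat{\mathbf a},\widehat\sigma,\widetilde\tau)$,*

$$\sqrt n(\widehat\theta-\theta_0)=-J^{-1}\Big[\frac1{\sqrt n}\sum_{i=1}^n\{\Xi_{\theta_0}(\zeta_i)-\delta(\zeta_i)\mathbf e\}-\sqrt v\,Z_0\mathbf e\Big]+o_P(1).\tag{7}$$

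*The summands are centered and square integrable, so $\widehat\theta$ is asymptotically normal.*

Thus all the dependence created by fitting $p$ coefficients passes through $d+2$ scalars. Expansion (7) also gives the fluctuations of the bias and noise parameters $\widehat{\mathbf a}$ and $\widehat\sigma$, whose limits appear in [6–9].

### 3.2 Arbitrary procedures after the reduction

Let $(\widehat R_i,R)$ stand for either $(\widehat T_i,T)$ or $(\widehat U_i,U)$. We compare the *reduced sample* $(\widehat R_i,\mathbf W_i,Y_i)_{1\le i\le n}$ with an *ideal sample* of $n$ independent copies of $(R,\mathbf W,Y)$. Given $w_0$ and $h_n$, the *window data* of a sample are the observations whose first coordinate lies in $[w_0-h_n,w_0+h_n]$, together with their labels $i$.

**Theorem 2.** *Assume A.1–A.3.*

*(a) For every $w_0\in\mathbb R$ and every sequence $h_n\to0$, the total variation distance between the laws of the window data of the reduced and ideal samples tends to zero. For $R=T$, the ideal sample may be replaced by $(\widehat{\boldsymbol\beta}_n\mathbf X_i',\mathbf W_i',Y_i')_{1\le i\le n}$, computed from an independent validation sample.*

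*(b) For every $c\in(0,1)$, the laws of the first $\lfloor cn\rfloor$ observations of the reduced and ideal samples are mutually contiguous. For the first $m_n=o(n)$ observations, their total variation distance tends to zero.*

Part (a) applies to every measurable function of the window data. Examples are local polynomials, local quantiles, nearest neighbor rules with $o(n)$ neighbors, and bandwidth selectors or bootstrap intervals computed within the window. Part (b) transfers consistency and rates in probability for global procedures, at the cost of an arbitrarily small fraction of the sample.

One cannot take $c=1$ in general. For $\lambda=0$ we always have $\sum_i\widehat U_i\ell'(\widehat U_i,Y_i)=0$, and for the ideal sample this event has probability tending to zero.

### 3.3 Asymptotic normality and confidence intervals

We require the following of the kernel.

**K.1** $K$ is bounded, has compact support and integrates to one.

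**K.2** For some $q\ge2$, $\int u^jK(u)\,du=0$ for $1\le j\le q-1$.

**Theorem 3.** *Assume A.1–A.3 and K.1–K.2. Suppose that $Y$ is not constant and $\mathbb E|Y|^{2+\epsilon}<\infty$ for some $\epsilon>0$. If $nh_n\to\infty$ and $nh_n^{2q+1}\to0$, then for every $w_0$*

$$\sqrt{nh_n}\{\widehat\xi(w_0)-\xi_n(w_0)\}\xrightarrow{D}\mathcal N\Big(0,\frac{{\rm var}(Y\mid T=w_0)\int K^2}{f_T(w_0)}\Big),$$

*where $f_T$ is the density of $T$. The interval $\widehat\xi(w)\pm z_{\alpha/2}\,\widehat{\rm se}(w)$ covers $\xi_n(w)$ with probability tending to $1-\alpha$, both at $w=w_0$ and at $w=\widehat{\boldsymbol\beta}_n\mathbf X_0$.*

The rate and the variance are those of a regression on one observed predictor. No smoothness of $\mathbb E(Y\mid\mathbf W)$ is needed.

## 4 The exact distribution

In this section the responses and the $n\times d$ matrix $\mathbb W$ with rows $\mathbf W_i^T$ are fixed. Only the $n\times k$ Gaussian matrix $\mathbb V$ with rows $\mathbf V_i^T$ is random, where $k=p-d\ge2$. Put $\mu=n\lambda$. We assume A.2 and, if $\lambda=0$, that $p\le n$ and ${\rm rank}\,\mathbb W=d$.

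For $\mathbf g\in\mathbb R^n$, consider the small problem with design $\mathbb X_{\mathbf g}=[\mathbb W\ \ \mathbf g]$:

$$\min_{\mathbf a\in\mathbb R^d,\ \sigma\in\mathbb R}\ \sum_{i=1}^n\ell(\mathbf a^T\mathbf W_i+\sigma g_i,Y_i)+\frac\mu2(\|\mathbf a\|^2+\sigma^2).\tag{8}$$

At a minimizer $(\mathbf a(\mathbf g),\sigma(\mathbf g))$, let $\boldsymbol\psi(\mathbf g)$ be the vector of values of $\ell'$ and $\mathbf D$ the diagonal matrix of values of $\ell''$. Let $\mathcal G$ be the set of $\mathbf g$ for which a minimizer exists and has positive definite Hessian, $\sigma(\mathbf g)>0$ and $\boldsymbol\psi(\mathbf g)\ne0$. On $\mathcal G$, put $\boldsymbol\nu=\boldsymbol\psi/\|\boldsymbol\psi\|$, $\mathbf P=I-\boldsymbol\nu\boldsymbol\nu^T$ and

$$\mathbf M=\mathbf P\big\{\mathbf D-\mathbf D\mathbb X_{\mathbf g}(\mathbb X_{\mathbf g}^T\mathbf D\mathbb X_{\mathbf g}+\mu I)^{-1}\mathbb X_{\mathbf g}^T\mathbf D\big\}\mathbf P.$$

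The eigenvalues $M_1,\dots,M_n$ of $\mathbf M$ are nonnegative. For $s>0$ put $\tau=\sqrt s\,\sigma(\mathbf g)/\|\boldsymbol\psi(\mathbf g)\|$. Let $B_{\mathbf g,s}$ be the sum of a Poisson variable with mean $\mu\tau$ and $n$ Bernoulli variables with means $\tau M_j/(1+\tau M_j)$, all independent.

**Proposition 4.** *For each $s>0$, the map $\mathbf g\mapsto\mathbf g+\sqrt s\,\boldsymbol\nu(\mathbf g)$ is injective on $\mathcal G$. Define*

$$\pi(\mathbf z,s)=\mathbb P(B_{\mathbf g,s}=k-1)\quad\text{if }\mathbf z=\mathbf g+\sqrt s\,\boldsymbol\nu(\mathbf g)\text{ with }\mathbf g\in\mathcal G,$$

*and $\pi(\mathbf z,s)=0$ otherwise. Let $\mathcal E$ be the event that (2) has a solution with $\widehat{\mathbf b}\ne0$ and $\widehat{\boldsymbol\psi}\ne0$. Let $S\sim\chi^2_{k+1}$ be independent of $\mathbb V$, and put*

$$\widehat{\mathbf Z}=\frac{\mathbb V\widehat{\mathbf b}}{\|\widehat{\mathbf b}\|}+\sqrt S\,\frac{\widehat{\boldsymbol\psi}}{\|\widehat{\boldsymbol\psi}\|}.\tag{9}$$

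*Then, with $\varphi_n$ the standard normal density on $\mathbb R^n$, for every Borel set $A$,*

$$\mathbb P\{\mathcal E,\ (\widehat{\mathbf Z},S)\in A\}=\int_A\varphi_n(\mathbf z)\,\pi(\mathbf z,s)\,d\mathbf z\,ds.\tag{10}$$

The pair $(\widehat{\mathbf Z},S)$ determines $\widehat{\mathbf g}=\mathbb V\widehat{\mathbf b}/\widehat\sigma$, which in turn determines $\widehat{\mathbf a}$, $\widehat\sigma$ and all the fitted indices through (8). Hence (10) gives their exact joint law.

## 5 Models and reductions

### 5.1 Forward and inverse regression

If $\mathbf X$ is Gaussian and $Y$ depends on it only through $\boldsymbol\beta_0\mathbf X$, the decomposition in A.1 holds with $\mathbf V$ the standardized residual of $\mathbf X$ given $\boldsymbol\beta_0\mathbf X$.

It also holds in the inverse model $\mathbf X\mid Y\sim\mathcal N(\boldsymbol\mu+\Gamma f_Y,\Delta)$ of [3]. There $\mathbf W$ and $\mathbf V$ are standardized versions of $\Gamma^T\Delta^{-1}\mathbf X$ and $\Gamma_\perp^T(\mathbf X-\boldsymbol\mu)$, where $\Gamma_\perp$ spans the orthogonal complement of the columns of $\Gamma$. In both cases a nonzero mean is handled by appending a constant coordinate to $\mathbf X$ and $\mathbf W$.

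### 5.2 Losses

Given the moment condition, A.2 covers the quadratic, logistic, Poisson and pseudo-Huber losses. Least squares on a transformed response gives the direction of principal fitted components with one basis function, and of sliced inverse regression with two slices. When $\Sigma=I$, the loss $-uy$ with $\lambda>0$ gives the uncentered first partial least squares direction. Several jointly fitted directions are not covered, although the true dimension $d$ is arbitrary.

For unpenalized fits in Gaussian single-index models, including logistic regression, the solvability of (5) is characterized in [18]. The variational argument used there also gives the following sufficient conditions.

**Proposition 5.** *Assume A.1–A.2, that $\ell''$ is bounded, and that $\mathbb P\{\ell'(\mathbf a^T\mathbf W,Y)\ne0\}>0$ for every $\mathbf a$. Then A.3 holds in each of the following cases:*

1. *$\lambda>0$;*
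2. *$\lambda=0$, $\gamma<1$, $\ell\ge0$, $\mathbb E\,\ell(0,Y)<\infty$, and $\ell(u,y)\to\infty$ as $|u|\to\infty$ for each $y$.*

### 5.3 The correction is necessary

For $\ell(u,y)=(u-y)^2/2$ and $\lambda=0$, we have $\widehat T_i=(n\widehat U_i-pY_i)/(n-p)$ and

$$\mathbf a_0=\mathbb E(\mathbf WY),\qquad\sigma_0^2=\frac\gamma{1-\gamma}\mathbb E(Y-\mathbf a_0^T\mathbf W)^2,\qquad U=(1-\gamma)T+\gamma Y.$$

Suppose that $Y$ is standard normal and independent of $\mathbf X$. Then $\xi_n\equiv0$, whereas $\mathbb E(Y\mid U=w)=w$. By Theorem 2, the uncorrected estimator of [1] converges to a line of slope one although there is no signal.

## 6 Appendix

Throughout, $\mathbb Q$ is the law under which $\zeta_1,\dots,\zeta_n$ are independent copies of $\zeta$ and $Z_0$ is an independent standard normal variable. We write $\mathbf Z=(Z_1,\dots,Z_n)^T$ and $F=1+\|\mathbf W\|+|Z|+|\ell'(0,Y)|$, so that $\mathbb EF^4<\infty$.

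We use two standard facts about classes of functions indexed by a compact Euclidean set [19, Examples 19.7 and 19.8]. Continuity in the parameter and an integrable envelope give a uniform law of large numbers. A square integrable Lipschitz constant gives asymptotic equicontinuity of the empirical process.

### 6.1 Proof of Theorem 1

Besides Proposition 4 we need two results. The first concerns the equation

$$\sum_{i=1}^n\Xi_\theta(\zeta_i)=(s-\gamma n)\,\mathbf e.\tag{11}$$

**Proposition 6.** *Assume A.1–A.3.*

*(i) For $\theta$ near $\theta_0$, the functions $\psi_\theta,\omega_\theta,H_\theta$ are $C^1$ in $(Z,\theta)$. They and their $\theta$-derivatives are bounded by $CF$, and their $Z$-derivatives by $C$. Moreover, $\mathbb E(Z\omega_\theta-H_\theta)=0$ for all such $\theta$, and $\mathbb E\,\Xi_{\theta_0}=0$.*

*(ii) $J$ is invertible.*

*(iii) Let $s>0$ and, if $\lambda=0$, suppose that*

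$${\rm rank}\,\mathbb W=d,\qquad{\rm dist}(\mathbf Z,{\rm span}\,\mathbb W)^2>s.\tag{12}$$

*If $\theta$ solves (11), then $\mathbf g=(Z_i-\omega_\theta(\zeta_i))_i$ belongs to $\mathcal G$, $\mathbf Z=\mathbf g+\sqrt s\,\boldsymbol\nu(\mathbf g)$, and $\theta=(\mathbf a(\mathbf g),\sigma(\mathbf g),\sqrt s\,\sigma(\mathbf g)/\|\boldsymbol\psi(\mathbf g)\|)$. In particular, (11) has at most one solution.*

*(iv) Under $\mathbb Q$, let $s=\gamma n+O_P(\sqrt n)$. With probability tending to one, (iii) applies and (11) has a solution. It satisfies*

$$\sqrt n(\theta-\theta_0)=-J^{-1}n^{-1/2}\Big\{\sum_i\Xi_{\theta_0}(\zeta_i)-(s-\gamma n)\mathbf e\Big\}+o_P(1).$$

The second result is Platonov's local limit theorem; see [20]. If $B$ is a sum of independent Bernoulli variables with variance $\varsigma^2>0$, then, for a universal constant $C$,

$$\sup_j\Big|\varsigma\,\mathbb P(B=j)-\varphi_1\Big(\frac{j-\mathbb EB}\varsigma\Big)\Big|\le\frac C\varsigma.\tag{13}$$

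A Poisson law is a limit of binomial laws, so (13) also holds with an independent Poisson summand.

#### 6.1.1 Proof of Theorem 1

Work under $\mathbb Q$. Fix $t\in\mathbb R$, put $s=k+t\sqrt n$, and let $\theta$ and $\mathbf g$ be given by Proposition 6. The matrix $\mathbf M-\mathbf D$ has rank at most $d+3$, so the eigenvalue counting functions of $\mathbf M$ and $\mathbf D$ differ by at most $d+3$. The functions $x\mapsto\tau x/(1+\tau x)$ and $x\mapsto\tau x/(1+\tau x)^2$ have total variation at most one on $[0,\infty)$. Hence, given the sample, $B=B_{\mathbf g,s}$ has mean and variance

$$\mathbb EB=\sum_iH_\theta(\zeta_i)+n\lambda\tau+O(1),\qquad{\rm var}\,B=\sum_i\{H_\theta(1-H_\theta)\}(\zeta_i)+n\lambda\tau+O(1).$$

In particular, $n^{-1}{\rm var}\,B\to v$ in probability.

Multiply the second component of (11) by $\tau/\sigma$ and use the third. This gives $n\lambda\tau=s-\sum_iZ_i\omega_\theta(\zeta_i)$. Put $\delta_n=n^{-1/2}\sum_i\delta(\zeta_i)$. The function $Z\omega_\theta-H_\theta$ is centered for every $\theta$ and has Lipschitz constant $CF^2$, so equicontinuity yields

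$$\mathbb EB=s-\sum_i(Z\omega_\theta-H_\theta)(\zeta_i)+O(1)=k+\sqrt n(t-\delta_n)+o_P(\sqrt n).$$

Let $\phi_v$ be the $\mathcal N(0,v)$ density, and set $\pi=0$ when $\mathbb W$ fails the rank condition of Section 4. By (13), for each $t$,

$$\sqrt n\,\pi(\mathbf Z,k+t\sqrt n)-\phi_v(t-\delta_n)\to0\quad\text{in probability}.$$

Bounded convergence on compact sets of $t$ and tightness of $\delta_n$ now give

$$\mathbb E_{\mathbb Q}\int\big\{\phi_v(t-\delta_n)-\sqrt n\,\pi(\mathbf Z,k+t\sqrt n)\big\}_+dt\to0.\tag{14}$$

With respect to $d\mathbb Q\,dt$, the first function in (14) is a probability density. By (10), the second has total mass at most one. Their $L^1$ distance therefore tends to zero. Consequently $\mathbb P(\mathcal E)\to1$, and the law of $((\mathbf W_i,Y_i)_i,\widehat{\mathbf Z},S)$ is within $o(1)$, in total variation, of the $\mathbb Q$-law of $((\mathbf W_i,Y_i)_i,\mathbf Z,s_n)$, where

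$$s_n=k+\sum_{i=1}^n\delta(\zeta_i)+\sqrt{nv}\,Z_0.\tag{15}$$

Take a maximal coupling conditionally on $(\mathbf W_i,Y_i)_i$, and put $\widetilde\tau=\sqrt S\,\widehat\sigma/\|\widehat{\boldsymbol\psi}\|$. When $(\widehat{\mathbf Z},S)=(\mathbf Z,s_n)$, multiplying (9) by $\widehat\sigma$ gives (6). By the injectivity in Proposition 4, $\widehat\theta$ then coincides with the solution in Proposition 6(iv) for $s=s_n$. This proves (7). ∎

#### 6.1.2 Proof of Proposition 4

**Derivatives.** By the implicit function theorem, $\mathcal G$ is open and $\mathbf a,\sigma,\boldsymbol\psi$ are continuously differentiable on it. They satisfy

$$\mathbb W^T\boldsymbol\psi+\mu\mathbf a=0,\qquad\mathbf g^T\boldsymbol\psi+\mu\sigma=0.\tag{16}$$

Differentiate (16) in a direction $\dot{\mathbf g}$ orthogonal to $\boldsymbol\psi$. We obtain

$$(\dot{\mathbf a},\dot\sigma)=-\sigma(\mathbb X_{\mathbf g}^T\mathbf D\mathbb X_{\mathbf g}+\mu I)^{-1}\mathbb X_{\mathbf g}^T\mathbf D\dot{\mathbf g}.$$

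Since $\dot{\boldsymbol\psi}=\mathbf D\{\mathbb X_{\mathbf g}(\dot{\mathbf a},\dot\sigma)+\sigma\dot{\mathbf g}\}$, it follows that

$$\mathbf P(\partial_{\mathbf g}\boldsymbol\psi)\mathbf P=\sigma\mathbf M.\tag{17}$$

Also $\partial_{\mathbf g}\boldsymbol\nu=\mathbf P\,\partial_{\mathbf g}\boldsymbol\psi/\|\boldsymbol\psi\|$, and $\det(I+\mathbf PA)=\det(I+\mathbf PA\mathbf P)$ for every matrix $A$. So the Jacobian determinant of $\mathbf g\mapsto\mathbf g+\sqrt s\,\boldsymbol\nu$ is $\det(I+\tau\mathbf M)>0$.

**Injectivity.** Suppose that $\mathbf g+\sqrt s\,\boldsymbol\nu=\mathbf g_1+\sqrt s\,\boldsymbol\nu_1$, where the subscript marks quantities evaluated at $\mathbf g_1\in\mathcal G$. Let $L$ and $L_1$ be the minima in (8). The objective is convex as a function of $(\mathbf a,\sigma,\sigma\mathbf g)$. Its gradient inequality and (16) give

$$L_1-L\ge\boldsymbol\psi^T(\sigma_1\mathbf g_1-\sigma\mathbf g)+\mu\sigma(\sigma_1-\sigma)=\sigma_1\boldsymbol\psi^T(\mathbf g_1-\mathbf g)=\sigma_1\sqrt s\,\|\boldsymbol\psi\|(1-\boldsymbol\nu^T\boldsymbol\nu_1).$$

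Adding the symmetric inequality shows that $\boldsymbol\nu=\boldsymbol\nu_1$. Hence $\mathbf g=\mathbf g_1$.

**The density of $\widehat{\mathbf g}$.** Put $m=k-1$. For $\mathbf r$ in the unit sphere $\mathbb S^m\subset\mathbb R^k$ with $\mathbb V\mathbf r\in\mathcal G$, define

$$f(\mathbb V,\mathbf r)=\mathbb V^T\boldsymbol\psi(\mathbb V\mathbf r)+\mu\,\sigma(\mathbb V\mathbf r)\,\mathbf r.$$

By (16), this vector is tangent to the sphere. It vanishes exactly when $(\mathbf a(\mathbb V\mathbf r),\sigma(\mathbb V\mathbf r)\mathbf r)$ is a critical point of (2). The objective in (2) has positive definite Hessian almost surely. Thus $f(\mathbb V,\cdot)$ has exactly one zero on $\mathcal E$ and none outside $\mathcal E$.

We use the co-area form of the Kac–Rice formula [21, Section 13.2]. Let $f$ be a $C^1$ map with values in $\mathbb R^m$, let $\mathbf r$ be $m$-dimensional, and suppose that $\partial_{\mathbb V}f$ is onto at every zero. Then, for measurable $h\ge0$,

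$$\int\sum_{\mathbf r:f(\mathbb V,\mathbf r)=0}h(\mathbb V,\mathbf r)\,d\mathbb V=\int\!\!\int h\,|\det\partial_{\mathbf r}f|\ \delta_0(f)\,d\mathbb V\,d\mathbf r.$$

Here $\delta_0(f)\,d\mathbb V$ is surface measure on $\{f(\cdot,\mathbf r)=0\}$ divided by the normal Jacobian. We apply the formula in local orthonormal frames of the sphere.

Fix $\mathbf r$ and let the columns of $\mathbf O$ be an orthonormal basis of $\mathbf r^\perp$. Then $\mathbf g=\mathbb V\mathbf r$ and $\mathbb V_1=\mathbb V\mathbf O$ are independent and standard Gaussian, and $\mathbf O^Tf=\mathbb V_1^T\boldsymbol\psi(\mathbf g)$. This map is a submersion because $\boldsymbol\psi\ne0$. Given $\mathbf g$, its density at zero is $(2\pi\|\boldsymbol\psi\|^2)^{-m/2}$. Given also that it vanishes, $\mathbb V_1$ is distributed as $\mathbf P\mathbf G$, with $\mathbf G$ a standard Gaussian $n\times m$ matrix. At a zero, (17) gives $\partial_{\mathbf r}f=\sigma(\mathbb V_1^T\mathbf M\mathbb V_1+\mu I_m)$ in this frame.

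Therefore, on $\mathcal E$, the vector $\widehat{\mathbf g}$ has the following density on $\mathcal G$:

$$\varphi_n(\mathbf g)\,|\mathbb S^m|\,(2\pi)^{-m/2}\Big(\frac\sigma{\|\boldsymbol\psi\|}\Big)^m\,\mathbb E\det(\mathbf G^T\mathbf M\mathbf G+\mu I_m).\tag{18}$$

**Evaluation.** Let $\mathsf e_j$ be the $j$th elementary symmetric polynomial in $M_1,\dots,M_n$. By rotation invariance and the Cauchy–Binet formula, each principal minor of order $j$ of $\mathbf G^T\mathbf M\mathbf G$ has mean $j!\,\mathsf e_j$. Hence

$$\tau^m\,\mathbb E\det(\mathbf G^T\mathbf M\mathbf G+\mu I_m)=m!\sum_{j=0}^m\frac{(\mu\tau)^{m-j}}{(m-j)!}\,\tau^j\mathsf e_j=m!\,e^{\mu\tau}\det(I+\tau\mathbf M)\,\mathbb P(B_{\mathbf g,s}=m).$$

Put $\mathbf z=\mathbf g+\sqrt s\,\boldsymbol\nu$. By (16), $\sqrt s\,\mathbf g^T\boldsymbol\nu=-\mu\tau$, and so $\varphi_n(\mathbf g)=\varphi_n(\mathbf z)e^{s/2-\mu\tau}$. Also $\sigma/\|\boldsymbol\psi\|=\tau/\sqrt s$, and the duplication formula gives

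$$|\mathbb S^m|(2\pi)^{-m/2}m!=2^{m/2+1}\Gamma(m/2+1).$$

Substitute these identities in (18) and divide by the Jacobian $\det(I+\tau\mathbf M)$. Given $S=s$, the density of $\widehat{\mathbf Z}$ on $\mathcal E$ is then

$$\varphi_n(\mathbf z)\,\pi(\mathbf z,s)\times2^{m/2+1}\Gamma(m/2+1)\,s^{-m/2}e^{s/2}.$$

The second factor is the reciprocal of the $\chi^2_{m+2}$ density at $s$. Since $m+2=k+1$, (10) follows. ∎

#### 6.1.3 Proof of Proposition 6

(i) For $u={\rm prox}_\tau(t,y)$ we have $\partial_tu=1/(1+\tau\ell'')$ and $\partial_\tau u=-\ell'/(1+\tau\ell'')$. Monotonicity of $\ell'$ gives $|\ell'({\rm prox}_\tau(0,y),y)|\le|\ell'(0,y)|$. The bounds follow from the chain rule and A.2. The same computation gives $|\partial_ZD_\theta|\le C$ and $\|\partial_\theta D_\theta\|\le CF$.

Since $\partial_Z\omega_\theta=H_\theta$, Gaussian integration by parts gives $\mathbb E(Z\omega_\theta)=\mathbb EH_\theta$. The second component of $\mathbb E\,\Xi_\theta$, multiplied by $\tau/\sigma$, is therefore $\mathbb EH_\theta-\mathbb E\omega_\theta^2+\lambda\tau$. So $\mathbb E\,\Xi_\theta=0$ is equivalent to (5).

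(ii) Let dots denote derivatives at $\theta_0$ in a direction belonging to the kernel of $J$. Put $\rho=\tau/\sigma$ and $g=Z-\omega$, so that $\omega=\rho\psi$ and $U=\mathbf a^T\mathbf W+\sigma g$. The third equation gives $\mathbb E(\psi\dot\omega)=0$. The first two then give $\mathbb E(\mathbf W\dot\psi)=-\lambda\dot{\mathbf a}$ and $\mathbb E(g\dot\psi)=-\lambda\dot\sigma$.

Multiply $\dot U=\dot{\mathbf a}^T\mathbf W+\dot\sigma g-\sigma\dot\omega$ by $\dot\psi=D\dot U=(\dot\omega-\dot\rho\psi)/\rho$ and take expectations:

$$\mathbb E(D\dot U^2)+\lambda(\|\dot{\mathbf a}\|^2+\dot\sigma^2)+\frac\sigma\rho\,\mathbb E\dot\omega^2=0.$$

Each term must vanish. Thus $\dot\omega=\dot\psi=0$, and hence $\dot\rho=0$. If $\lambda>0$, we also get $\dot{\mathbf a}=0$ and $\dot\sigma=0$. If $\lambda=0$, then $\dot U=0$, that is, $\dot{\mathbf a}^T\mathbf W+\dot\sigma Z=\dot\sigma\omega$. Second moments give $\|\dot{\mathbf a}\|^2+\dot\sigma^2=\gamma\dot\sigma^2$, and $\gamma<1$ yields the same conclusion.

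(iii) We have $U_\theta(\zeta_i)=\mathbf a^T\mathbf W_i+\sigma g_i$. The first two components of (11) are therefore (16), and the third says that $\tau\|\boldsymbol\psi\|/\sigma=\sqrt s$. If $\lambda=0$, then $\|\mathbf Z-\mathbf g\|^2=s$ and (12) show that $\mathbb X_{\mathbf g}$ has full rank. Hence $\mathbf g\in\mathcal G$. Uniqueness follows from the injectivity in Proposition 4.

(iv) When $\lambda=0$, (12) holds with probability tending to one because $\gamma<1$. Write $\theta=\theta_0+\mathbf u/\sqrt n$ and divide (11) by $\sqrt n$. The difference between its two sides is $O_P(1)$ at $\mathbf u=0$. By (i) and the uniform law of large numbers, its derivative converges to $J$ uniformly on compact sets. The contraction principle gives a solution with the stated expansion. ∎

### 6.2 Proof of Theorem 2

By Section 6.1.1 we may work under $\mathbb Q$. There $\widehat\theta$ is the solution of (11) with $s=s_n$ from (15), and $\widehat U_i=U_{\widehat\theta}(\zeta_i)$.

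Add a parameter $\bar\tau$, whose fitted value is $\widehat\tau$ if $R=T$ and $\tau_0$ if $R=U$. At this value put $\bar T_i=\widehat U_i+\bar\tau\widehat\psi_i$. Then $\widehat R_i=\bar T_i$ in the first case and $\widehat R_i={\rm prox}_{\tau_0}(\bar T_i,Y_i)$ in the second.

Write $\vartheta=(\theta,\bar\tau)=\vartheta_0+\mathbf u/\sqrt n$, with $\vartheta_0=(\theta_0,\tau_0)$. The fitted value of $\mathbf u$ is the zero of

$$\mathcal F(\mathbf Z,\mathbf u)=n^{-1/2}\Big\{\sum_i\bar\Xi_\vartheta(\zeta_i)-\mathbf c_n\Big\},\qquad\bar\Xi_\vartheta=(\Xi_\theta-\delta\mathbf e,\ \Xi^*_\vartheta),$$

where $\mathbf c_n=((k-\gamma n+\sqrt{nv}Z_0)\mathbf e,\ c_n^*)$ and

$$(\Xi^*_\vartheta,c_n^*)=\Big(\frac{\bar\tau D_\theta}{1+\bar\tau D_\theta}+\lambda\bar\tau-\gamma,\ p-\gamma n\Big)\ \text{ if }R=T,\qquad(\Xi^*_\vartheta,c_n^*)=(\bar\tau-\tau_0,\ 0)\ \text{ if }R=U.$$

This zero is unique whenever Proposition 6(iii) applies, because the last equation is strictly increasing in $\bar\tau$. The matrix $\bar J=\partial_\vartheta\mathbb E\,\bar\Xi_\vartheta|_{\vartheta_0}$ is block triangular, with diagonal blocks $J$ and either $v/\tau_0$ or $1$. It is therefore invertible.

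**A change of variables that undoes the estimation.** Let $c\in(0,1]$. Let $\kappa(\zeta)\in[0,1]$ be $C^1$ in $Z$ with bounded derivative. Put $\bar\psi=\ell'({\rm prox}_{\bar\tau}(T,Y),Y)$ and

$$\mathbf k_\vartheta=\frac\kappa\sigma(-\mathbf W,-Z,\bar\psi,-\bar\psi),\qquad x_i(\mathbf u)=1_{\{i\le cn\}}\,n^{-1/2}\,\mathbf u^T\mathbf k_\vartheta(\zeta_i).$$

Write $T_i=T(\zeta_i)$. If $i\le cn$ and $\kappa(\zeta_i)=1$, then

$$\mathbf a^T\mathbf W_i+\sigma(Z_i+x_i)=T_i+(\tau-\bar\tau)\bar\psi(\zeta_i)={\rm prox}_{\bar\tau}(T_i,Y_i)+\tau\bar\psi(\zeta_i).\tag{19}$$

So for these $i$, the index $\bar T_i$ computed from $\mathbf Z+\mathbf x$ with parameter $\vartheta$ equals $T_i$ exactly. For every $i$, it differs from $T_i$ by at most $CF(\zeta_i)\|\mathbf u\|/\sqrt n$.

Put $\mathbf C=c\,\mathbb E(\partial_Z\bar\Xi_{\vartheta_0}\,\mathbf k_{\vartheta_0}^T)$, and suppose for now that $\bar J+\mathbf C$ is invertible. Let $\mathcal F_1(\mathbf u)=\mathcal F(\mathbf Z+\mathbf x(\mathbf u),\mathbf u)$. The uniform law of large numbers, with envelope $CF^2$, gives

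$$(\partial_{\mathbf u}\mathcal F)(\mathbf Z+\mathbf x(\mathbf u),\mathbf u)\to\bar J,\qquad\partial_{\mathbf u}\mathcal F_1\to\bar J+\mathbf C\tag{20}$$

in probability, uniformly on $\|\mathbf u\|\le b_n$, if $b_n\to\infty$ slowly enough. We may assume $b_n=o(n^{1/4})$. As before, $\mathcal F_1$ has a unique zero in this ball with probability tending to one, and it satisfies

$$\mathbf u_n=-(\bar J+\mathbf C)^{-1}\mathcal F(\mathbf Z,0)+o_P(1).$$

Define $\Phi(\mathbf Z)=\mathbf Z+\mathbf x(\mathbf u_n)$, holding $(\mathbf W_i,Y_i)_i$ and $Z_0$ fixed. We restrict it to a set $\Omega_n$, open in $\mathbf Z$ and with $\mathbb Q(\Omega_n)\to1$, on which:

- the errors in (20) are small and $\|\mathbf u_n\|<b_n$;
- $\max_iF(\zeta_i)<n^{1/4}$;
- Proposition 6(iii) applies at $\Phi(\mathbf Z)$.

The last requirement can be met because $\|\mathbf x(\mathbf u_n)\|=O_P(1)$ and the value of (15) at $\Phi(\mathbf Z)$ is $\gamma n+o_P(n)$.

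The map $\Phi$ is $C^1$ on $\Omega_n$, and it is injective. Indeed, $\Phi(\mathbf Z)$ determines $\mathbf u_n$ as the unique zero of $\mathcal F(\Phi(\mathbf Z),\cdot)$. For fixed $\mathbf u$, each map $Z_i\mapsto Z_i+x_i$ is increasing on the interval $\{F<n^{1/4}\}$, since $|\partial_Zx_i|\le Cb_nn^{-1/4}$ there.

Implicit differentiation and the identity $\det(I+AB)=\det(I+BA)$ give

$$\det\partial_{\mathbf Z}\Phi=\frac{\det\partial_{\mathbf u}\mathcal F}{\det\partial_{\mathbf u}\mathcal F_1}\prod_i(1+\partial_Zx_i),$$

where $\partial_Zx_i$ is taken at fixed $\mathbf u$. Define

$$\Lambda_n=1_{\Omega_n}\,|\det\partial_{\mathbf Z}\Phi|\ \varphi_n(\Phi(\mathbf Z))/\varphi_n(\mathbf Z).$$

By the change of variables formula, $\Phi$ carries $\Lambda_n\,d\mathbb Q$ to the restriction of $\mathbb Q$ to $\Phi(\Omega_n)$. In particular, $\mathbb E_{\mathbb Q}\Lambda_n\le1$.

**The limit of $\Lambda_n$.** The function $\mathbf s_\vartheta=\partial_Z\mathbf k_\vartheta-Z\mathbf k_\vartheta$ is centered for every $\vartheta$ and has Lipschitz constant $CF^2$. Put $\mathbf S_n=n^{-1/2}\sum_{i\le cn}\mathbf s_{\vartheta_0}(\zeta_i)$. Gaussian integration by parts shows that

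$${\rm var}(\mathbf S_n)\to\mathcal I=c\,\mathbb E(\mathbf k\mathbf k^T+\partial_Z\mathbf k\,\partial_Z\mathbf k^T),\qquad{\rm cov}\{\mathcal F(\mathbf Z,0),\mathbf S_n\}\to-\mathbf C,$$

with $\mathbf k=\mathbf k_{\vartheta_0}$. Expanding the logarithm, and using equicontinuity and the uniform law of large numbers, we get

$$\sum_i\log\frac{(1+\partial_Zx_i)\,\varphi_1(Z_i+x_i)}{\varphi_1(Z_i)}=\sum_i\Big\{\partial_Zx_i-Z_ix_i-\frac{x_i^2+(\partial_Zx_i)^2}2\Big\}+o_P(1)=\mathbf u_n^T\mathbf S_n-\tfrac12\mathbf u_n^T\mathcal I\mathbf u_n+o_P(1).$$

Therefore

$$\Lambda_n=\frac{|\det\bar J|}{|\det(\bar J+\mathbf C)|}\exp\big(\mathbf u_n^T\mathbf S_n-\tfrac12\mathbf u_n^T\mathcal I\mathbf u_n\big)+o_P(1).\tag{21}$$

Write the Gaussian limit of $(\mathcal F(\mathbf Z,0),\mathbf S_n)$ as $(A\mathbf N,B\mathbf N)$, with $\mathbf N$ standard normal, $AB^T=-\mathbf C$ and $BB^T=\mathcal I$. The exponent in (21) converges in law to $\frac12(\|\mathbf N\|^2-\|\mathbf L\mathbf N\|^2)$, where $\mathbf L=I+B^T(\bar J+\mathbf C)^{-1}A$. The exponential of this variable has mean $1/|\det\mathbf L|$, and

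$$\det\mathbf L=\det\{I-(\bar J+\mathbf C)^{-1}\mathbf C\}=\det\bar J/\det(\bar J+\mathbf C).$$

So $\Lambda_n$ converges in law to a positive variable with mean one. Since $\mathbb E_{\mathbb Q}\Lambda_n\le1$, it follows that $\mathbb E_{\mathbb Q}\Lambda_n\to1$ and that $\Lambda_n$ is uniformly integrable.

Together with (19), this proves the following statement.

> $(*)$ Up to $o(1)$ in total variation, the reduced sample can be realized under $\Lambda_n\,d\mathbb Q$ so that $\widehat R_i=R(\zeta_i)$ whenever $i\le cn$ and $\kappa(\zeta_i)=1$, and so that $\max_i|\widehat R_i-R(\zeta_i)|\le Cb_nn^{-1/4}\to0$.

**Proof of (a).** Take $c=1$ and $\kappa=\kappa_0\{(R-w_0)/\epsilon\}$. Here $\kappa_0$ is smooth with values in $[0,1]$, equals one on $[-1,1]$ and vanishes outside $[-2,2]$. The law of $R$ has no atoms, so $\mathbf C\to0$ as $\epsilon\to0$. Fix $\epsilon$ small enough that $\bar J+\mathbf C$ is invertible.

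In the realization $(*)$, the window data of the reduced sample coincide, for large $n$, with the window data $\mathcal W_n$ of $(R(\zeta_i),\mathbf W_i,Y_i)_i$. It remains to show that $\mathbb E_{\mathbb Q}(\Lambda_n\mid\mathcal W_n)\to1$ in $L^1$.

Replace each $\zeta_i$ in the window by an independent draw from the law of $\zeta$ conditioned to lie outside it. The resulting sample $(\zeta_i^*)_i$ is independent of $\mathcal W_n$. The probability of the window tends to zero, so for every square integrable $f$,

$${\rm var}\Big[n^{-1/2}\sum_i\{f(\zeta_i)-f(\zeta_i^*)\}\Big]\le\mathbb E\{f(\zeta_1)-f(\zeta_1^*)\}^2\to0.$$

Thus $(\mathcal F(\mathbf Z,0),\mathbf S_n)$ differs by $o_P(1)$ from a vector independent of $\mathcal W_n$. By (21), $\Lambda_n$ has the same property. Uniform integrability and $\mathbb E_{\mathbb Q}\Lambda_n\to1$ give the required convergence.

Given the training data, a validation sample consists of independent copies of $(\widehat{\mathbf a}^T\mathbf W+\widehat\sigma Z,\mathbf W,Y)$. This normal regression family is differentiable in quadratic mean, and its parameter is within $O_P(n^{-1/2})$ of $(\mathbf a_0,\sigma_0)$. The squared score has integral $o(1)$ over the window. Hence the squared Hellinger distance between the window data of one validation observation and of one ideal observation is $o_P(1/n)$. Squared Hellinger distance is subadditive over products, which completes the proof of (a).

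**Proof of (b).** Take $\kappa=1$. Then $\det(\bar J+\mathbf C)$ is a polynomial in $c$ that does not vanish at $c=0$. By increasing the given $c$ slightly, we may assume that it does not vanish at $c$.

By $(*)$, the first $\lfloor cn\rfloor$ observations have, up to $o(1)$, the law of those of the ideal sample under $\Lambda_n\,d\mathbb Q$. The limit of $\Lambda_n$ is positive with mean one, so Le Cam's first lemma [19, Lemma 6.4] gives mutual contiguity. Finally, deleting $m_n=o(n)$ terms changes the normalized sums in (21) by $o_P(1)$. The argument used for (a) then gives convergence in total variation for the first $m_n$ observations. ∎

### 6.3 Proof of Theorem 3

For any $G$ with $\mathbb E|G(Y)|<\infty$,

$$\mathbb E\{G(Y)\mid T=w\}f_T(w)=\sigma_0^{-1}\,\mathbb E\Big\{G(Y)\,\varphi_1\Big(\frac{w-\mathbf a_0^T\mathbf W}{\sigma_0}\Big)\Big\}.\tag{22}$$

Hence $f_T$ is positive and smooth, the conditional moments up to order $2+\epsilon$ are smooth, and ${\rm var}(Y\mid T=w)>0$.

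These properties, K.1–K.2 and the bandwidth conditions are the hypotheses of the classical limit theorem for the Nadaraya–Watson estimator on independent data [1, Theorem 4]. For the ideal sample it gives the stated normal limit, centered at $\xi(w_0)=\mathbb E(Y\mid T=w_0)$. The weak law for triangular arrays, applied to $(nh_n)^{-1}\sum_iK_i^2Y_i^j$ for $j=0,1,2$, shows that $nh_n\widehat{\rm se}^2(w_0)$ converges to the asymptotic variance.

Both statistics in (4) are functions of the window data, with a half-width proportional to $h_n$. Theorem 2(a) therefore transfers these conclusions to the corrected sample.

The target $\xi_n(w_0)$ is the ratio of the right sides of (22) for $G(y)=y$ and $G=1$, with $(\widehat{\mathbf a},\widehat\sigma)$ in place of $(\mathbf a_0,\sigma_0)$. This ratio is $C^1$ in $(\mathbf a,\sigma)$. By (7), $\xi_n(w_0)-\xi(w_0)=O_P(n^{-1/2})$, which is negligible. This proves the claims at $w_0$.

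Given the training data, $\widehat{\boldsymbol\beta}_n\mathbf X_0$ has a density that converges to $f_T$ in $L^1$, in probability. The coverage probability at this point is therefore

$$\int f_T(w)\,\mathbb P(\text{coverage at }w)\,dw+o(1),$$

which tends to $1-\alpha$ by dominated convergence. ∎

### 6.4 Proof of Proposition 5

Consider the closed convex cone of triples $(\mathbf a,\sigma,x)\in\mathbb R^d\times[0,\infty)\times L^2(\zeta)$ with $\|x-\sigma Z\|_2\le\sqrt\gamma\,\sigma$. On it we minimize

$$\mathcal L=\mathbb E\{\ell(\mathbf a^T\mathbf W+x,Y)-\ell(0,Y)\}+\frac\lambda2(\|\mathbf a\|^2+\sigma^2).$$

This functional is convex and, since $\ell''$ is bounded, Fréchet differentiable.

We first show that $\{\mathcal L\le0\}$ is bounded. In case 1 this holds because $\|x\|_2\le(1+\sqrt\gamma)\sigma$ and the first term has a continuous linear minorant. In case 2, suppose otherwise. Normalizing and taking a weak limit gives a point of the cone with $\|\mathbf a\|+\sigma=1$ such that $\mathcal L\le0$ on the whole ray through it. But $\mathbf a^T\mathbf W+x\ne0$, because $\|\mathbf a^T\mathbf W+\sigma Z\|_2>\sqrt\gamma\,\sigma$. By Fatou's lemma $\mathcal L\to\infty$ along the ray, a contradiction.

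Hence a minimizer exists. Put $\psi=\ell'(\mathbf a^T\mathbf W+x,Y)$ at that point. If $\sigma=0$, then $x=0$, and $\psi$ is nonzero and independent of $Z$. The feasible direction $(0,1,Z-\sqrt\gamma\,\psi/\|\psi\|_2)$ then has derivative $-\sqrt\gamma\|\psi\|_2<0$. Thus $\sigma>0$.

Write $x=\sigma(Z-\omega)$ with $\mathbb E\omega^2\le\gamma$. Optimality gives

$$\mathbb E(\mathbf W\psi)+\lambda\mathbf a=0,\qquad\mathbb E\{(Z-\omega)\psi\}+\lambda\sigma=0,$$

and shows that $\omega$ maximizes $\mathbb E(\omega\psi)$ over the ball $\mathbb E\omega^2\le\gamma$.

Next, $\psi\ne0$. In case 1 this follows from the second equation. In case 2, $\psi=0$ would make $\mathbf a^T\mathbf W+x$ a function of $Y$. That would force $\mathbb E(Z\omega)=1$, contrary to $\gamma<1$.

Therefore $\omega=\tau\psi/\sigma$ for some $\tau>0$, and $\mathbb E\omega^2=\gamma$. With $\theta=(\mathbf a,\sigma,\tau)$, we have $\mathbf a^T\mathbf W+x=U_\theta$ and $\mathbb E\,\Xi_\theta=0$. As shown in Section 6.1.3, this is equivalent to (5). ∎
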